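# When the refractory period matters: a sharp single-neuron criterion for waves in symmetric and excitatory networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wilson–Cowan networks cannot sustain stable oscillations if their couplings are symmetric or purely excitatory. We determine exactly when a refractory period removes these restrictions. We consider continuous-time, three-state neurons with a logistic firing rate, an exponential active time, and any refractory-time distribution with an exponential moment. The answer depends only on whether the step response of one maximally driven neuron overshoots its final value. If it does not, every symmetric mean-field network has an explicit energy and approaches its equilibria. Moreover, no excitatory mean-field network has an attractor free of equilibria, and the activity of every stochastic excitatory network is exactly monotone. If it does overshoot, however slightly, mean-field networks that are both symmetric and excitatory can approximate any smooth map of a ball into its interior by a return map. For exponential refractory times this yields stable cycles, invariant tori and strange attractors, and the threshold is $\sqrt\gamma=\sqrt\alpha+\sqrt\beta$. Here $\alpha$, $\beta$ and $\gamma$ are the maximal firing rate, the deactivation rate and the recovery rate.

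## Introduction

Which collective behaviors of a neural network can be predicted from the properties of a single cell? For the Wilson–Cowan (WC) equations [1] and related rate models, two classical theorems limit what a network of any size can do. With symmetric couplings, an energy function drives the network to equilibrium [2,3]. With excitatory couplings, the dynamics preserve order, and no oscillation is attracting [4]. The first theorem is the basis of associative memory. The second explains why models of brain rhythms usually include inhibition.

These models, however, omit the dynamics of recovery after a spike. Weistuch, Mujica-Parodi and Dill [5] retained the refractory state and found complex oscillations in a discrete-time model with one type of neuron. They proposed this as a mechanism for rhythms in recurrent excitatory tissue, and suggested extending it to Hopfield networks. Painchaud, Doyon and Desrosiers [6] studied the continuous-time model, which goes back to Cowan [7]. They excluded cycles in a single inhibitory or weakly excitatory population, and found chaos numerically in two excitatory populations. Refractory effects on Hopfield memories have also been studied by mean-field methods and simulation [8]. For transmission delays, there are stability bounds that depend on the coupling matrix [9]. To our knowledge, it has remained unknown for which refractory neurons the two classical theorems are true.

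Here we answer this question for the three-state neuron. The contribution has three parts. First, we show that below an explicit threshold the stochastic neuron is exactly equivalent to an order-preserving two-state unit. Second, we prove that both classical theorems hold up to this threshold, for every network size and coupling strength. Third, we show that immediately beyond it both fail, and that symmetric excitatory networks can then approximate arbitrary dynamics.

### The physics of the three-state neuron

Each neuron passes through the quiescent, active and refractory states, $Q\to A\to R\to Q$. A quiescent neuron with input $u$ fires at rate
$$f(u)=\alpha\,\frac{e^{u}}{1+e^{u}} .$$
We call its current firing rate $\varphi\in[0,\alpha]$ the *drive*. An active neuron becomes refractory at rate $\beta>0$, and remains so for an independent random time $T\ge0$. We write $S(t)=\mathbb P(T>t)$ and $m=\mathbb E T$. Throughout, we assume that $\mathbb E e^{\rho T}<\infty$ for some $\rho\in(0,\beta)$. When $T$ is exponential with rate $\gamma$, this is the continuous-time form of the model in [5].

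In a finite *stochastic network*, neuron $i$ has input $u_i=h_i+\sum_jJ_{ij}X_j$, where $X_j\in\{0,1\}$ indicates whether neuron $j$ is active. A network is *symmetric* if $J_{ij}=J_{ji}$ for all $i,j$, and *excitatory* if all $J_{ij}\ge0$.

Now take one quiescent neuron and apply the maximal drive $\alpha$ from time $0$. Its *step response* $s(t)$ is the probability that it is active at time $t$. By the renewal theorem,
$$s(t)\to s_\infty=\frac{\alpha}{\alpha+\beta+\alpha\beta m}.$$
We say that the neuron **rings** if $s(t)>s_\infty$ for some $t$. Appendix A shows that it does *not* ring exactly when
$$\kappa\ \ge\ \alpha+\beta+\alpha\beta\int_0^\infty S(t)e^{\kappa t}\,dt\qquad\text{for some }\kappa>0. \tag{1}$$
For exponential $T$, this asks that $(\kappa-\alpha-\beta)(\gamma-\kappa)\ge\alpha\beta$ for some $\kappa<\gamma$. Equivalently,
$$\sqrt\gamma\ \ge\ \sqrt\alpha+\sqrt\beta . \tag{2}$$
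For a fixed refractory period $T=m$, it asks that $(\kappa-\alpha)(\kappa-\beta)\ge\alpha\beta e^{\kappa m}$ for some $\kappa>0$.

### The mean-field equations for a network

In a *mean-field network*, each of $n$ nodes is a large population. Its active and quiescent fractions obey
$$\dot a_i=\varphi_iq_i-\beta a_i,\qquad q_i(t)=1-a_i(t)-\beta\int_0^\infty S(\tau)\,a_i(t-\tau)\,d\tau, \tag{3}$$
with $\varphi_i=f(u_i)$ and $u_i=h_i+\sum_jJ_{ij}a_j$. The integral term is the refractory fraction $r_i$. For exponential $T$ we have $\dot r_i=\beta a_i-\gamma r_i$, so the network is an ordinary differential equation in $(a,r)$.

The *state* $\xi$ of a population is its past activity $(a(t))_{t\le0}$. We allow every past with $a,q\ge0$ that solves Eq. (3) for some measurable drive in $[0,\alpha]$. The state $a\equiv0$ is called *rest*. Nonnegativity is preserved because
$$\dot q=-\varphi q+\beta\,\mathbb E\,a(t-T). \tag{4}$$
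Since $|\dot a|\le\alpha+\beta$, the states form a compact set in the norm $\sup_{t\le0}e^{\rho t}|a(t)|$. For networks we take the maximum of this norm over populations.

An *attractor* is a nonempty compact invariant set that uniformly attracts a neighborhood of itself. A **sustained wave** is an attractor that contains no equilibrium. A stable limit cycle is the simplest example.

The WC approximation replaces $r_i$ by $\beta m a_i$. This preserves the equilibria. After rescaling, however, it is the model with $T=0$, which never rings.

### Network properties

We begin with the stochastic network. Extra input can make a neuron fire early, and so be refractory when it would otherwise have fired. It therefore seems that refractoriness must destroy monotonicity. Below the threshold, it does not.

**Theorem 1.** *Suppose that the neuron does not ring. Consider a stochastic network in which each neuron starts active or quiescent. There are random sequences of "up" and "down" marks, independent between neurons and not depending on $h$, $J$ or the initial state, such that the following rule reproduces the law of the whole process $X$:*

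- *At a down mark of neuron $i$, set $X_i=0$.*
- *At an up mark, set $X_i=1$ with probability $f(u_i)/\alpha$, and otherwise do nothing.*

*Consequently, excitatory networks are monotone: if $h\le\tilde h$, $0\le J\le\tilde J$ and $X(0)\le\tilde X(0)$ entrywise, the two networks can be coupled so that $X(t)\le\tilde X(t)$ for all $t$. If the neuron rings, this monotonicity fails even for a single neuron.*

We next construct an energy. Take a population in state $\xi$ and clamp its drive at $c$ from now on. Let
$$V_c(\xi)=\int_0^\infty|\dot a(t)|\,dt$$
be the total variation of its future activity. For any $M>\max_i\big(|h_i|+\sum_j|J_{ij}|\big)$, define
$$E=-\frac12\sum_{i,j}J_{ij}a_ia_j-\sum_ih_ia_i+\frac12\sum_i\int_{-M}^{M}V_{f(y)}(\xi_i)\,dy . \tag{5}$$
When $T=0$ we have $V_c=|a-c/(c+\beta)|$, and $E$ takes Hopfield's form.

**Theorem 2.** *Suppose that the neuron does not ring.*

*(a) In every symmetric mean-field network, $E$ is bounded and nonincreasing, and every solution approaches the set of equilibria. For each symmetric $J$ and almost every $h$, every solution converges to a single equilibrium.*

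*(b) No excitatory mean-field network, symmetric or not, has a sustained wave.*

For ringing neurons, the two restrictions fail even when symmetry and excitation are imposed together.

**Theorem 3.** *Suppose that the neuron rings. Let $B$ be the closed unit ball in $\mathbb R^d$, let $F:B\to\operatorname{int}B$ be $C^1$, and let $\eta>0$. There is a symmetric, excitatory mean-field network with a cross-section $\Sigma$, carrying coordinates $\chi\in B$ and $\|\omega\|\le1$, such that:*

- *every $\chi\in B$ occurs, and $\chi$ is determined by the current activities of $d$ populations;*
- *every solution starting on $\Sigma$ returns to the interior of $\Sigma$;*
- *the return map is uniformly within $\eta$ of $(\chi,\omega)\mapsto(F(\chi),0)$.*

*This network has a sustained wave. If $T$ is exponential, the approximation also holds in the $C^1$ norm for the ordinary differential equation.*

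The neuron, including $f$, is fixed in this theorem. Only $n$, $h$ and $J$ are chosen. Combining the three theorems gives the criterion.

**Corollary 1.** *The following are equivalent:*

1. *The neuron rings.*
2. *Some symmetric mean-field network has a solution that does not approach the equilibria.*
3. *Some excitatory mean-field network has a sustained wave.*
4. *Stochastic excitatory networks are not all monotone in the sense of Theorem 1.*
5. *The conclusion of Theorem 3 holds for all $d$, $F$ and $\eta$.*

**Corollary 2.** *Let $T$ be exponential, with $\sqrt\gamma<\sqrt\alpha+\sqrt\beta$. There are symmetric excitatory mean-field networks with arbitrarily many coexisting stable limit cycles, with attracting invariant tori of any dimension, and with hyperbolic strange attractors.*

## Discussion

For the properties studied here, eliminating the refractory variable is safe in every network exactly when one neuron does not ring. The ratio $\gamma/\beta=1/80$ used in [5] violates Eq. (2) for every $\alpha$. Thus, in continuous time, such neurons can produce complex rhythms with neither inhibition nor asymmetric wiring.

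The threshold cannot be found by searching symmetric networks for Hopf bifurcations. For exponential $T$, these require $\gamma<\sqrt{\alpha\beta}$ (Appendix F). Sustained waves exist up to $\gamma=(\sqrt\alpha+\sqrt\beta)^2$, which is at least four times larger.

Theorem 1 also applies to the SIRS epidemic, whose lack of monotonicity is a recognized obstacle [10,11,12]. Its proof needs only a firing rate that is nondecreasing in the active set and bounded by $\alpha$. Consider a finite graph of maximum degree $\Delta$, with infection rate $\lambda$, recovery rate $1$, immunity-loss rate $\gamma$, and no initial immunity. If $\sqrt\gamma\ge1+\sqrt{\lambda\Delta}$, then deleting edges, lowering $\lambda$ or removing initial infections makes the infected set stochastically smaller.

The results have three limitations. They concern continuous time, whereas the synchronous update of [5] introduces an additional delay. The networks of Theorem 3 are large, strongly coupled and specially designed, so the theorem does not describe typical networks. Finally, we prove $C^1$ approximation, and hence Corollary 2, only for exponential $T$.

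## References

1. H. R. Wilson and J. D. Cowan, *Biophys. J.* **12**, 1 (1972).
2. M. A. Cohen and S. Grossberg, *IEEE Trans. Syst. Man Cybern.* **13**, 815 (1983).
3. J. J. Hopfield, *Proc. Natl. Acad. Sci. USA* **81**, 3088 (1984).
4. M. W. Hirsch, *SIAM J. Math. Anal.* **16**, 423 (1985).
5. C. Weistuch, L. R. Mujica-Parodi and K. Dill, The refractory period matters: unifying mechanisms of macroscopic brain waves, arXiv:2008.04940.
6. V. Painchaud, N. Doyon and P. Desrosiers, Beyond Wilson–Cowan dynamics: oscillations and chaos without inhibition, arXiv:2204.00583.
7. J. D. Cowan, Stochastic neurodynamics, *Adv. Neural Inf. Process. Syst.* **3** (1990).
8. C. R. da Silva, F. A. Tamarit and E. M. F. Curado, Influence of refractory periods in the Hopfield model, arXiv:cond-mat/9508092.
9. C. M. Marcus and R. M. Westervelt, *Phys. Rev. A* **39**, 347 (1989).
10. T. Friedrich, A. Göbel, N. Klodt, M. S. Krejca and M. Pappik, Analysis of the survival time of the SIRS process via expansion, arXiv:2205.02653.
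11. P. Lam and O. Nguyen, Supercriticality of the SIRS on random networks, arXiv:2604.28150.
12. T. Mountford, R. Santos, C. Terra and M. E. Vares, The contact process with temporary immunity on $\mathbb Z$, arXiv:2611.19114.
13. I. Győri and G. Ladas, *Oscillation Theory of Delay Differential Equations* (Oxford, 1991).
14. T. E. Harris, *Ann. Probab.* **6**, 355 (1978).
15. H. L. Smith and H. R. Thieme, *J. Math. Anal. Appl.* **150**, 289 (1990).
16. G. Zames and P. L. Falb, *SIAM J. Control* **6**, 89 (1968).
17. W. Maass, *Neural Comput.* **9**, 279 (1997).
18. J. Šíma and P. Orponen, *Neural Comput.* **15**, 693 (2003).
19. M. W. Hirsch, C. C. Pugh and M. Shub, *Invariant Manifolds* (Springer, 1977).
20. A. Katok and B. Hasselblatt, *Introduction to the Modern Theory of Dynamical Systems* (Cambridge, 1995), Chs. 17–18.

## Appendix A: Deriving the ringing criterion

Write $*$ for convolution on $[0,t]$. For $c\in[0,\alpha]$, define $g_c$ by
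$$\dot g_c=-(\beta+c)g_c-\beta c\,S*g_c,\qquad g_c(0)=1. \tag{A1}$$
The step response solves
$$\dot s=\alpha-(\alpha+\beta)s-\alpha\beta\,S*s,\qquad s(0)=0. \tag{A2}$$
Differentiating gives $\dot s=\alpha g_\alpha$, so $s$ is $C^2$ on $[0,\infty)$. The next lemma uses standard arguments from the oscillation theory of delay equations [13].

**Lemma 1.** *The neuron does not ring if and only if Eq. (1) holds. In that case, for every $c\in[0,\alpha]$, we have $g_c(t)\ge e^{-\kappa t}$, and $k_c=-\dot g_c$ is a probability density with $k_c(t)\ge\beta e^{-\kappa t}$.*

*Proof.* Assume Eq. (1). Then
$$K_c(t)=\kappa-\beta-c-\beta c\int_0^tS(\tau)e^{\kappa\tau}d\tau\ \in\ [0,\kappa-\beta]. \tag{A3}$$
Put $y=e^{\kappa t}g_c$. Integrating by parts in Eq. (A1) gives $\dot y=K_c+K_c*\dot y$. The Neumann series of this Volterra equation is nonnegative, so $y\ge1$. Equation (A1) now gives $k_c\ge\beta g_c\ge\beta e^{-\kappa t}$. Hence $g_c$ decreases to $0$, and $\int k_c=1$. Also $\dot s>0$, so the neuron does not ring.

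Conversely, assume that it does not ring. If $m=0$, take $\kappa=\alpha+\beta$. Otherwise, write $g=g_\alpha$. If $g$ had a first zero $t$, then $s$ would increase strictly on $[0,t]$, so that $(S*s)(t)<ms(t)$. Equation (A2) would give $s(t)>s_\infty$. Thus $g$ is positive, and therefore decreasing.

Choose $b>0$ with $S(3b)>0$. For $t\ge3b$, integrate Eq. (A1) over $[t,t+b]$ and keep only the delays in $[2b,3b]$. This gives
$$g(t)\ge\alpha\beta S(3b)\,b^2\,g(t-b).$$
Therefore $\kappa=\liminf_{t\to\infty}(-\dot g/g)$ is finite. For each $\tau$, we have $\liminf_{t\to\infty}g(t-\tau)/g(t)\ge e^{\kappa\tau}$. Dividing Eq. (A1) by $g$ and applying Fatou's lemma yields Eq. (1). ∎

## Appendix B: Obtaining the stochastic dynamics from two-state units

Here we prove Theorem 1. The construction is a graphical representation in the sense of Harris [14], but its marks form a Markov renewal process rather than independent Poisson processes.

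Assume that the neuron does not ring, and put $g=g_\alpha>0$. Generate the marks of each neuron as follows.

- After an up mark, the next mark is down with waiting-time density $\beta g$, or up with waiting-time density $\alpha(g+\beta S*g)$. These functions are nonnegative and sum to the probability density $k_\alpha$.
- After a down mark, the next mark is up, after a time $T+\mathrm{Exp}(\alpha)$.

Start as though an up mark had just occurred, whether the neuron is initially active or quiescent. Attach to each later up mark an independent uniform variable $U\in[0,\alpha]$, and accept the mark if $U\le f(u_i)$.

Let hats denote Laplace transforms in $\zeta$. Then
$$\hat g=\frac1{\zeta+\alpha+\beta+\alpha\beta\hat S},\qquad \mathbb Ee^{-\zeta T}=1-\zeta\hat S .$$
The time from an up mark to the first subsequent down mark has transform
$$\frac{\beta\hat g}{1-\alpha(1+\beta\hat S)\hat g}=\frac{\beta}{\zeta+\beta}. \tag{B1}$$
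The time from an up mark to the first subsequent up mark has transform
$$\alpha(1+\beta\hat S)\hat g+\beta\hat g\,(1-\zeta\hat S)\frac{\alpha}{\zeta+\alpha}=\frac{\alpha}{\zeta+\alpha}. \tag{B2}$$

Call a mark *effective* if it is a down mark met while $X_i=1$, or an up mark met while $X_i=0$. No other mark changes anything. Process the effective marks of the network chronologically, revealing the marks of each neuron only as far as its next effective one. By the Markov renewal property, each new waiting time is independent of everything revealed so far. Its law is:

- $\mathrm{Exp}(\beta)$ after an activation, by Eq. (B1);
- $T+\mathrm{Exp}(\alpha)$ after a deactivation, by construction;
- $\mathrm{Exp}(\alpha)$ after a rejected up mark, by Eq. (B2).

These are exactly the waiting times in the thinning construction of the three-state network. There, a quiescent neuron proposes spikes at rate $\alpha$ and accepts them with probability $f(u_i)/\alpha$. The two activity processes therefore have the same law.

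For two ordered excitatory networks, use the same marks and the same variables $U$. Every update then preserves $X\le\tilde X$.

Finally, take one neuron with $J=0$ and $c=f(h)$. Whether it starts active or quiescent, its probability of being active solves $\dot a=c-(\beta+c)a-\beta cS*a$. Hence
$$\mathbb P(\text{active at }t\mid\text{starts active})-\mathbb P(\text{active at }t\mid\text{starts quiescent})=g_c(t).$$
If the neuron rings, then $\dot s=\alpha g_\alpha$ is negative somewhere. By continuity, so is $g_c$ for large $h$, and no monotone coupling exists. ∎

## Appendix C: Excluding waves in excitatory networks

We assume Eq. (1) in this appendix and the next. The following lemma uses the exponential ordering of Smith and Thieme [15].

**Lemma 2.** *For each measurable drive $\varphi:\mathbb R\to[0,\alpha]$, Eq. (3) has exactly one solution $a=\mathcal R[\varphi]$ on $\mathbb R$ with $a,q\ge0$. It depends causally on $\varphi$. If $\varphi\le\tilde\varphi$, then*
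$$0\le\mathcal R[\tilde\varphi]-\mathcal R[\varphi]\le\beta^{-1}\sup(\tilde\varphi-\varphi).$$

*Proof.* For existence, start from rest at time $t_0$ and take a subsequential limit as $t_0\to-\infty$.

Let $a,\tilde a$ be solutions for drives $\varphi\le\tilde\varphi$. Their difference $D=\tilde a-a$ satisfies
$$\dot D=(\tilde\varphi-\varphi)\tilde q-(\beta+\varphi)D-\beta\varphi\int_0^\infty S(\tau)D(t-\tau)\,d\tau .$$
The function $p=\dot D+\kappa D$ is bounded, and $D(t)=\int_0^\infty e^{-\kappa\tau}p(t-\tau)\,d\tau$. Substituting gives
$$p(t)=(\tilde\varphi-\varphi)\tilde q+\int_0^\infty K_{\varphi(t)}(\tau)e^{-\kappa\tau}p(t-\tau)\,d\tau .$$
By Eq. (A3), the integral operator is positive and has norm at most $1-\beta/\kappa$ on $L^\infty$. Hence $0\le p\le(\kappa/\beta)\sup(\tilde\varphi-\varphi)$, which gives the bounds on $D$. Equal drives give uniqueness. The same argument on a half-line $(-\infty,t_0]$ gives causality. ∎

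*Proof of Theorem 2(b).* Let $J\ge0$, and let $\Lambda$ be an attractor. The operator $\mathcal G(a)=\mathcal R[f(h+Ja)]$, taken componentwise, preserves order and commutes with time shifts. Its fixed points are the network solutions defined on all of $\mathbb R$.

For such a solution $a$ in $\Lambda$, put
$$a^\delta_i(t)=\max_{|\tau|\le\delta}a_i(t+\tau),\qquad b=\mathcal G(a^\delta).$$
For each $|\tau|\le\delta$ we have $b\ge\mathcal G(a(\cdot+\tau))=a(\cdot+\tau)$. Thus $b\ge a^\delta$. Lemma 2 also gives $0\le b-a\le C\delta$. Fix $\delta>0$, independently of $a$, so that all states of $b$ lie in the neighborhood attracted by $\Lambda$.

Start the network at time $t_0$ from the state of $b$. We claim that its solution stays above $b$. Set $b^0=b$. Let $b^{k+1}$ be the response to the drive equal to $f(h+Ja^\delta)$ up to $t_0$, and to $f(h+Jb^k)$ afterwards. Since $b\ge a^\delta$, Lemma 2 shows that this sequence increases, and that its terms equal $b$ up to $t_0$. It is uniformly Lipschitz, so its limit solves the network equations after $t_0$. This proves the claim.

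Now let $t_0\to-\infty$ along a subsequence. By uniform attraction, we obtain a solution in $\Lambda$ that dominates $a^\delta$. Repeating the argument gives solutions in $\Lambda$ that dominate $a^{k\delta}$, for every $k$. A further limit gives a solution $\bar a$ in $\Lambda$ with $\bar a(t)\ge a(0)$ for all $t$.

Choose the original solution to maximize $\sum_ia_i(0)$ over $\Lambda$. Then $\bar a\equiv a(0)$, so $\Lambda$ contains an equilibrium. ∎

## Appendix D: Deriving the energy function

Here we prove Theorem 2(a). The key estimate is an $L^1$ bound of the kind used for Zames–Falb multipliers [16], applied separately at each level of the drive.

Fix one population with drive $\varphi=f(u)$, and a level $c\in(0,\alpha)$. Put
$$v=(\varphi-c)q,\qquad \sigma=\operatorname{sgn}(\varphi-c),$$
so that $\sigma v=|v|$. For $t\ge0$, Eq. (3) reads
$$\dot a=c(1-r^0)+v-(\beta+c)a-\beta c\,S*a,\qquad r^0(t)=\beta\int_0^\infty S(t+\tau)a(-\tau)\,d\tau .$$
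Variation of constants gives $a=A_c+g_c*v$. Here $A_c=a(0)g_c+c\,g_c*(1-r^0)$ is the activity under the constant drive $c$. Hence
$$\dot a=\dot A_c+v-k_c*v. \tag{D1}$$

The function $1-r^0$ is nondecreasing with values in $[0,1]$, and $c\int g_c\le\int k_c=1$. Thus both terms of $A_c$ are monotone with values in $[0,1]$. It follows that $V_c\le2$, so $E$ is bounded.

**The energy does not increase.** Apply the true drive on $[0,t]$ and the drive $c$ afterwards, so that $v=0$ after time $t$. Put $b=\dot A_c-k_c*v$, and write $\xi(t)$ for the state at time $t$. Because $k_c$ is a probability density,
$$\int_0^\infty|b|\le V_c(\xi(0))+\int_0^t|v| .$$
Since $\dot a=v+b$, we obtain
$$V_c(\xi(t))=\int_t^\infty|b|\le V_c(\xi(0))+\int_0^t\big(|v|-|b|\big)\le V_c(\xi(0))+\int_0^t\sigma\dot a .$$
Set $c=f(y)$, integrate over $y$, and use
$$\frac12\int_{-M}^M\operatorname{sgn}(u-y)\,dy=u. \tag{D2}$$
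The last term of Eq. (5) thus increases by at most $\sum_i\int_0^tu_i\dot a_i$. For symmetric $J$,
$$\sum_iu_i\dot a_i=\frac d{dt}\Big(\frac12\sum_{i,j}J_{ij}a_ia_j+\sum_ih_ia_i\Big). \tag{D3}$$
Therefore $E$ is nonincreasing.

**Solutions approach the equilibria.** Now use the true drive at all times. Equation (D1) gives, for every $\Theta>0$,
$$\int_0^\Theta\sigma\dot a\ \ge\ -2+\iint_{0<t'<t<\Theta}k_c(t-t')\big(|v(t')|-\sigma(t)v(t')\big)\,dt'\,dt .$$
The integrand is nonnegative. It equals $2k_c(t-t')|v(t')|$ when $c$ lies strictly between $\varphi(t')$ and $\varphi(t)$. Moreover, $k_c\ge\beta e^{-\kappa}$ on $[0,1]$, and $f'$ is bounded below on $[-M,M]$. Integrating over $y$ as in Eq. (D2), we find a constant $c_0>0$ such that
$$\int_0^\Theta u\dot a\ \ge\ -2M+c_0\iint_{\substack{0<t'<t<\Theta\\ t-t'<1}}q(t')\,\big(u(t)-u(t')\big)^2\,dt'\,dt .$$
By Eq. (D3), the sum of the left sides over populations is bounded. Each double integral therefore stays finite as $\Theta\to\infty$.

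Take any limit of time translates $a(\cdot+t_k)$ with $t_k\to\infty$. It solves Eq. (3) on $\mathbb R$ and satisfies
$$q_i(t')\big(u_i(t)-u_i(t')\big)^2=0\qquad\text{whenever }0<t-t'<1 .$$
On this solution $q_i>0$. Indeed, if $q_i(t_0)=0$, then Eq. (4) forces $q_i=0$ on $(-\infty,t_0]$. There $\dot a_i=-\beta a_i$, so boundedness gives $a_i=0$. But then $q_i=1$, a contradiction.

Thus each $u_i$ is constant. By the uniqueness in Lemma 2,
$$a_i\equiv\Phi(u_i),\qquad \Phi=\frac{f}{\beta+(1+\beta m)f}.$$
Every limit state is therefore an equilibrium.

The equilibria correspond to the solutions of $u-J\Phi(u)=h$, which form a compact set. By Sard's theorem, this set is finite for almost every $h$. Since the limit set of a solution is connected, it is then a single point. ∎

## Appendix E: Building waves from ringing neurons

Here we prove Theorem 3 and Corollary 2. We encode numbers in pulse times, an idea used by Maass for spiking networks [17]. Symmetric networks can imitate directed ones by using weights that decrease along the signal path. With an energy function, such computations are necessarily transient [18]. The new ingredient is a cell that uses the overshoot to restore a weak signal, which allows the path to close into a ring.

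We choose the parameters in the following order: the cell constants, the circuit and its scale $\delta$, the weak coupling $\varepsilon$, the ring length $L$, and the gain $\Gamma$.

### 1. Reducing to on–off drives

A *relay network* has drives
$$\varphi_i=\alpha\mathbf 1\{\ell_i>0\},\qquad \ell_i=\sum_jw_{ij}a_j-\theta_i,$$
where $w$ is symmetric and nonnegative with zero diagonal. Population $i$ is *on* when $\ell_i>0$. A population switched on from rest follows $s$. We always have $\dot a\ge-\beta a$, with equality while the population is off.

Call a solution on a compact time interval *regular* if each $\ell_i$ has finitely many zeros, all interior and simple, and no two neighbors have a common zero.

**Lemma 3.** *Suppose that a relay solution from the state $\xi$ is regular. Let $\Gamma\to\infty$ and $\xi_\Gamma\to\xi$. Then the solutions from $\xi_\Gamma$ of the logistic networks with $J=\Gamma w$ and $h=-\Gamma\theta$ converge uniformly to it. For exponential $T$, their derivatives with respect to the initial state also converge, locally uniformly away from the switching times.*

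*Proof.* Any subsequential limit solves Eq. (3), with drive $\alpha$ where $\ell_i>0$ and drive $0$ where $\ell_i<0$. Suppose that it agrees with the relay solution up to time $t$. Every population with $\ell_i(t)\ne0$ continues to agree for a short time, because its drive does. If $\ell_i(t)=0$, this applies to all neighbors of $i$. Then $\ell_i$ also continues to agree, and since its zero is isolated, so does $a_i$. Agreement therefore extends to the whole interval.

For exponential $T$, let $a_i^\bullet$ and $\ell_i^\bullet$ denote variations. The variational equation has bounded coefficients that converge almost everywhere, apart from the term $q_i\Gamma f'(\Gamma\ell_i)\ell_i^\bullet$ in the equation for $a_i^\bullet$. Away from the zeros of $\ell_i$, its coefficient tends to zero.

Near a zero $t_e$, no neighbor switches, so $\dot\ell_i$ converges uniformly. Hence $\Gamma f'(\Gamma\ell_i)\,dt$ converges to a point mass of size $\alpha/|\dot\ell_i(t_e)|$. Gronwall's inequality bounds the variations, and $\ell_i^\bullet$ is uniformly Lipschitz near $t_e$. In the limit, $a_i^\bullet$ therefore jumps by $\alpha q_i\ell_i^\bullet/|\dot\ell_i|$. This is exactly the effect of moving the relay's switching time by $-\ell_i^\bullet/\dot\ell_i$. ∎

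### 2. A cell that transmits in one direction

We know that $s(0)=0$, $\dot s(0)>0$, $s>0$ on $(0,\infty)$, and $\max s>s_\infty>0$. We can therefore choose the following constants in turn.

- A time $\tau_+>0$ with $\dot s>0$ on $[0,2\tau_+]$ and $s\ge s(2\tau_+)$ afterwards, and a time $\tau_-$ with $\dot s(\tau_-)<0$.
- A regular value $\theta_y\in(s_\infty,\max s)$ of $s$. Let $t_1>2\tau_+$ be the first time at which $s=\theta_y$. Take $t_2\in(0,\tau_+)$ with $s>\theta_y$ on $(t_1,t_1+t_2]$.
- A weight $w_0>0$ and a time $t_*$ such that $s<\theta_y-2w_0$ on $[t_*,\infty)$, and $|\dot s|>2w_0(\alpha+\beta)$ wherever $|s-\theta_y|\le2w_0$.
- A time $H>t_*+2\tau_++\tau_-$, and $t_3\in(0,t_2)$ with $s(t_3)<s(t_2)e^{-\beta H}$. Put $\theta_z=w_0s(t_3)$.

A *cell* consists of three populations $x,y,z$, with weights $w_{xy}=1$ and $w_{yz}=w_0$. The thresholds of $y$ and $z$ are $\theta_y$ and $\theta_z$. To make cell $\mu$ an input of cell $\nu$, join $z_\mu$ and $x_\nu$ by a symmetric weight $\varepsilon W_{\nu\mu}$. Give $x_\nu$ the threshold $\varepsilon\vartheta_\nu$, so that
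$$\ell_{x_\nu}=a_{y_\nu}+\varepsilon(I_\nu-\vartheta_\nu),\qquad I_\nu=\sum_\mu W_{\nu\mu}a_{z_\mu}.$$

The *age* of an input is the time since its $z$ switched on. We use two kinds of cell:

- A *delay cell* has one main input, of weight $1$, and $\vartheta=s(\tau)$ with $0<\tau\le\tau_+$.
- A *gate* has a main input of weight $1$ and a side input of weight $W\in[0,W_0]$. Its threshold is $\vartheta=s(\tau_+)+Ws(\tau)$ with $0<\tau\le\tau_-$.

Here $W_0>0$ is small enough that
$$W_0<s(\tau_+),\qquad s(\tau_+)+W_0<s(2\tau_+),\qquad W_0(\alpha+\beta)<\min_{[0,2\tau_+]}\dot s .$$
Suppose that the main input follows $s$ up to age $H$. Then $I$ first reaches $\vartheta$, transversally, at a main age in $(0,2\tau_+)$, and stays above it up to age $H$. We call this crossing the *trigger*. We will always arrange that the side input then has age in $(0,H)$.

Consider an acyclic arrangement of cells, initially at rest. Take $\varepsilon$ small in terms of the largest number of cells fed by one cell. Measuring time from its trigger, each cell performs the following *passage*.

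1. At time $0$, $x$ switches on. Its input holds it on until $t_*$.
2. At time $t_1$, the overshoot of $x$ switches $y$ on, for at least time $t_2$. Afterwards $a_y\ge s(t_2)e^{-\beta t}$. This holds $x$ on until at least time $\beta^{-1}\log(s(t_2)/\varepsilon)$.
3. At time $t_1+t_3$, $z$ switches on. The cells that it feeds are still at rest, so this time is exact. By the choice of $t_3$, it stays on for more than time $H$.
4. By the choice of $w_0$, the remaining zeros of $\ell_y=a_x+w_0a_z-\theta_y$ are simple and occur before $t_*$. They do not depend on $\varepsilon$. After them, $y$ stays off.
5. Any zero of $\ell_z$ now has $\dot\ell_z=-\beta\theta_z+O(\varepsilon)<0$. Thus $z$ switches off exactly once, at a time bounded independently of $\varepsilon$.
6. By step 2, $x$ is still on after all its neighbors have switched off for good. Then $\ell_x+\varepsilon\vartheta$ decays exactly exponentially, so $x$ switches off once, transversally.

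Induction along the arrangement verifies this sequence, and shows that the solution is regular. Although the weights are symmetric, each trigger time depends only on the trigger times of the cell's inputs.

### 3. Computing with pulse times

A delay cell delays a pulse by exactly $t_1+t_3+\tau$. Chains of them provide every sufficiently long delay. Given an acyclic circuit of gates, we can therefore assign widely spaced nominal trigger times and connect the gates by chains. We do this so that, at the nominal trigger of each gate, its inputs have ages $\tau_+$ and $\tau$.

A signal is the *offset* of a pulse from its nominal time. If the main and side inputs of a gate have small offsets $p_0$ and $p_1$, its output offset $p$ solves
$$s(\tau_++p-p_0)+W s(\tau+p-p_1)=s(\tau_+)+Ws(\tau).$$
This defines a $C^2$ function, which commutes with common time shifts. We reserve one signal as a clock and measure all offsets relative to it. The constant $0$ is then available as a signal.

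Suppose that $\dot s(\tau)\ne0$, and write $\psi=\ddot s/\dot s$. Taylor expansion gives
$$p=(1-b)p_0+bp_1-\tfrac12b(1-b)\big[b\psi(\tau_+)+(1-b)\psi(\tau)\big](p_1-p_0)^2+o\big((p_1-p_0)^2\big), \tag{E1}$$
where
$$b=\frac{W\dot s(\tau)}{\dot s(\tau_+)+W\dot s(\tau)} .$$
Using $\tau=\tau_+$ or $\tau=\tau_-$, we can give $b$ any small value of either sign.

Call a map $G$ *computable* if, for all small $\delta$, there are circuits whose offset maps $\Psi_\delta$ satisfy
$$\delta^{-1}\Psi_\delta(\delta\,\cdot)\to G\quad\text{in }C^1\text{ on compact sets},$$
with all intermediate offsets $O(\delta)$. Computable maps can be composed and run in parallel.

*Linear maps are computable.* Chaining $k$ gates with a common side input gives the linear part $\lambda p_0+(1-\lambda)p_1$, where $\lambda=(1-b)^k$. This can be any positive number. Exchanging the inputs gives the remaining real values of $\lambda$. Together with the signal $0$, these combinations generate all linear maps.

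*The square is computable.* On the first interval where $\dot s>0$, the function $\psi$ is not constant, since $\dot s$ reaches zero at the end of that interval. Choose two side ages there with different values of $\psi$, and choose weights giving the same small $b>0$. With the clock as main input, Eq. (E1) gives two maps $N_1,N_2$ with
$$N_1'(0)=N_2'(0)=b,\qquad N_1''(0)\ne N_2''(0).$$
Let $\Psi(p',p)$ be a circuit with linear part $p'-bp$. The two maps $\Psi(N_i(p),p)$ have zero derivative at $0$, and different second derivatives. At least one second derivative is nonzero. After a further linear circuit, we obtain a fixed $C^2$ map $N$ with $N(0)=N'(0)=0$ and $N''(0)=2$.

It remains to amplify by $1/\delta$. A gate with $b<0$, and the clock as side input, gives a map $A$ with
$$A(p)=\lambda p\,(1+O(p)),\qquad A'(p)=\lambda(1+O(p)).$$
These estimates are uniform for $\lambda\in[\lambda_0,\lambda_0^2]$, where $\lambda_0>1$ is fixed and close to $1$. Choose such a $\lambda$ and an integer $k$ with $\lambda^k=1/\delta$. Starting from $p=O(\delta^2)$, the first $k$ iterates grow geometrically, and their absolute values sum to $O(\delta)$. Hence
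$$A^k(p)=\delta^{-1}p\,(1+O(\delta)),\qquad (A^k)'(p)=\delta^{-1}(1+O(\delta)).$$
Thus $\delta^{-1}A^k(N(\delta\chi))\to\chi^2$ in $C^1$ on compact sets.

Linear maps and squares generate all polynomial maps, which are dense in $C^1(B)$. For every sufficiently small $\delta$, we therefore have a circuit whose rescaled offset map $F_1$ satisfies
$$\|F_1-F\|_{C^1(B)}<\eta/2,\qquad F_1(B)\subset\operatorname{int}B .$$

### 4. Closing the ring

Consider a pulse in an infinite line of delay cells with $\tau=\tau_+$, and measure time from one trigger. The switching times form a periodic set. Its period and its number of points per period do not depend on $\varepsilon$. Hence there is $\delta_0\in(0,\tau_+/2)$ such that, for each small $\varepsilon$, some $\tau_0\in(\tau_+/2,\tau_+)$ is farther than $\delta_0$ from every switching time. Fix $\delta<\delta_0/2$ and its circuit, then $\varepsilon$, and then $\tau_0$. Constants below may depend on these choices, but not on $L$.

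Pass the clock through the circuit unchanged. Pad with delays so that the $d+1$ inputs share one nominal time, and the $d+1$ outputs share another. Join each output to the corresponding input by a line of $L$ delay cells with $\tau=\tau_+$. Let $x_j$ be the $x$-population of the last cell of line $j$, where line $0$ carries the clock.

For $\chi\in B$, put $\chi_0=0$ and define a reference state $\Xi(\chi)$. In it, the circuit is at rest. Line $j$ has the state of the corresponding part of the infinite line, at the moment when $x_j$ has been on for time $\tau_0-\delta\chi_j$. Let $\Sigma$ be the compact set of states
$$\xi=\Xi(\chi)+L^{-2}\omega,\qquad \chi\in B,\quad\|\omega\|\le1,\quad a_{x_j}=s(\tau_0-\delta\chi_j)\ \ (0\le j\le d).$$
The condition for $j=0$ defines a hyperplane, and the others determine $\chi$. For the $C^1$ statement, we make the same definitions in the coordinates $(a,r)\in\mathbb R^{2n}$.

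We follow one lap from $\Sigma$. The only difference from Section 2 is that populations do not begin their passages exactly at rest. Call their deviations *residuals*. For a passage already under way at time $0$, the residual is the deviation from $\Xi(\chi)$.

**Residuals are small.** The state of a population that is off decays as $O(e^{-\rho t})$. A passage lasts a bounded time, whereas a lap takes time of order $L$. All residuals during the lap are therefore $O(L^{-2})$. When the pulses reach the second halves of the lines, the residuals they meet are $O(e^{-c_1L})$, for some $c_1>0$.

**Residuals act locally.** A trigger time is obtained from the triggers of the input cells by solving for three successive kinds of simple zero: their $y$ switches on, their $z$ switches on, and the new $x$ switches on. These equations involve boundedly many residuals. The remaining switching times are found in the order of steps 4–6. They depend on boundedly many nearby triggers and residuals, and do not enter the equations for the triggers of that lap.

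There are only finitely many local configurations, independently of $L$. Simple zeros persist under small perturbations, and away from them the $\ell_i$ are bounded away from zero. So, for large $L$, induction along the ring shows that every passage keeps its regular sequence of switches. Each local timing relation changes by at most a constant times the residuals involved. Between passages, the populations stay off by steps 4–6.

**Errors add along the lines.** The circuit has fixed size, so it contributes a timing error $O(L^{-2})$. Each delay cell passes on earlier errors unchanged and adds $O(L^{-2})$. At the end of the lap, $a_{x_0}$ rises transversally through $s(\tau_0)$. The new first coordinate is
$$\chi'=F_1(\chi)+O(L^{-1}). \tag{E2}$$

In the second half of each line, the switching times differ from those defining $\Xi(\chi')$ by $O(Le^{-c_1L})$. The states there differ by the same order. Every other population has been off for a time of order $L$, so its state and its reference state are both exponentially small. After reducing $c_1$ if necessary,
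$$\omega'=O(L^3e^{-c_1L}). \tag{E3}$$

**Derivatives for exponential $T$.** In this case the local relations are smooth functions of finitely many times and residuals. Their first and second derivatives are bounded independently of $L$. While a population is off, its state evolves by a fixed, exponentially decaying linear flow. Hence the derivatives of a residual with respect to $\chi$, $\omega$ and its time of evaluation obey the same bounds as the residual itself.

Each delay cell thus multiplies the derivative of the trigger time by $1+O(L^{-2})$, and adds $O(L^{-2})$. In the second half of a line, both errors improve to $O(e^{-c_1L})$. All switching times consequently have bounded derivatives, and Eqs. (E2) and (E3) hold in $C^1$.

**Returning to logistic drives.** Fix $L$ large. The relay return map then sends $\Sigma$ into its interior, and is within $3\eta/4$ of $(F,0)$. The return is transversal and occurs away from the switching times. By Lemma 3 and the compactness of $\Sigma$, the logistic network with sufficiently large $\Gamma$ has a return map $P$ with the properties stated in Theorem 3.

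The compact sets $P^k(\Sigma)$ decrease to a nonempty invariant set in the interior of $\Sigma$. Let $\Lambda$ be its orbit under the network dynamics. By continuity, every state near $\Lambda$ reaches $\Sigma$ in bounded time, so $\Lambda$ is an attractor. It contains no equilibrium, because all its solutions cross $\Sigma$ transversally. This proves Theorem 3. ∎

### 5. Obtaining cycles, tori and strange attractors

Let $T$ be exponential, and let $F$ be a smooth orientation-preserving embedding. By the disc theorem, $F$ extends to a diffeomorphism of $\mathbb R^d$ that is the identity outside a compact set. Cut off $P-(F,0)$ near $\partial B$, leaving it unchanged over a smaller ball whose interior contains $F(B)$.

The resulting map is $O(\eta)$-close in $C^1$ to $(F,0)$. It contracts in $\omega$ by a factor $O(\eta)$, while $F^{-1}$ has a fixed Lipschitz constant. For small $\eta$, the graph transform [19] gives an attracting invariant $C^1$ graph over $\chi$. On this graph, the dynamics are $O(\eta)$-close in $C^1$ to $F$. These estimates involve only operator norms, so the required $\eta$ does not depend on the dimension of $\omega$.

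Hyperbolic attractors and compact normally hyperbolic attracting manifolds persist under $C^1$-small perturbations [19,20]. Choose $F$ to have any prescribed number of hyperbolic sinks, or a normally attracting torus on which it is a rotation, or a Plykin attractor. The corresponding invariant sets of the network are those listed in Corollary 2.

These sets consist of physical states. Indeed, their solutions are bounded for all time. Along them, each population obeys the forward equation of an irreducible three-state chain with rates bounded above and below. Such an equation forgets its initial data, so its only bounded solution of total mass one is nonnegative. ∎

## Appendix F: Bifurcation analysis of symmetric networks

Let $T$ be exponential and $J$ symmetric. At an equilibrium, put $c_i=f(u_i)<\alpha$ and $b_i=f'(u_i)q_i>0$. An eigenvalue $\zeta$ with $\operatorname{Re}\zeta\ge0$ has a nonzero activity vector $v$ satisfying
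$$\Big(\zeta+\beta+c_i+\frac{\beta c_i}{\zeta+\gamma}\Big)v_i=b_i\sum_jJ_{ij}v_j .$$
Multiply by $\bar v_i/b_i$, sum over $i$, and take imaginary parts. This gives
$$(\operatorname{Im}\zeta)\sum_i\Big(1-\frac{\beta c_i}{|\zeta+\gamma|^2}\Big)\frac{|v_i|^2}{b_i}=0 .$$
If $\gamma^2\ge\alpha\beta$, the sum is positive, so $\zeta$ is real.

Thus, throughout the range $\sqrt{\alpha\beta}\le\gamma<(\sqrt\alpha+\sqrt\beta)^2$, no equilibrium of any symmetric network has an oscillatory instability. Nevertheless, such networks exhibit all the attractors of Corollary 2.
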